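# The Shape of Point Rationalizable Sets in Concave Games with Strategic Complements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Sloun (2025) gives conditions under which the point rationalizable choices in a game with incomplete information, strategic complements and one-dimensional choices form an interval. We ask how much of this survives when choices have several dimensions. We assume that utilities are strictly concave, supermodular and Lipschitz in the own choice, and that each set of parameter beliefs is compact and convex with a highest and a lowest element. Every point rationalizable set is then a *spindle*: it is swept out by a continuous family of increasing paths with common end points. Our main result is a converse. Every planar spindle occurs, so does every spindle that is a finite union of boxes, and every spindle occurs up to an arbitrarily small error. For example, in one symmetric three-player game the point rationalizable set is exactly the surface of a cube. We also prove a lower bound that is tight up to a constant factor. If choices are three-dimensional and each term of a player's utility involves at most $r$ opponents, then a spiral-shaped cross-section of her point rationalizable set has at most $r^2+3$ turns. More than $r^2/16$ turns are possible for every $r\ge2$. Hence, in three dimensions, no condition of finite order on the utilities is without loss of generality.

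## 1 Introduction

In a game with strategic complements, higher choices by the opponents make higher choices more attractive. Building on Topkis (1979), Vives (1990) and Milgrom and Roberts (1990) showed that such games have a least and a greatest equilibrium, which bound the rationalizable choices. Van Zandt and Vives (2007) obtained extremal equilibria under incomplete information, and Cohen and Li (2026) recently obtained extremal choices for cursed rationalizability. These results allow multidimensional choices, but they do not say which choices between the bounds are rationalizable.

For equilibria, more is known. They form a complete lattice (Zhou, 1994), and a sublattice when there are two players with totally ordered choices (Echenique, 2003). For rationalizability, the sharp results are one-dimensional. With strictly quasi-concave utilities, the surviving choices form an interval (Moulin, 1984; see also Weinstein and Yildiz, 2011). Van Sloun (2025) proves an interval theorem for games in which each player selects a belief about the opponents' parameters from a given set. In higher dimensions, the closest result we know is due to Thoma, Shen and He (2026). Under complete information and a compactness condition, they show that the point rationalizable set is connected in a class of games that generalizes concave games.

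Van Sloun names two limitations of his analysis. One is its one-dimensionality. The other is a *third-order condition*, which he uses to verify increasing differences: the derivative of a player's utility with respect to her own choice and the choices of two different opponents must vanish. We determine how far the interval theorem extends when choices are multidimensional and this condition is dropped. We work throughout with strictly concave supermodular games and compact convex sets of parameter beliefs that have extreme elements in the stochastic order.

One property survives. The point rationalizable choices can be swept out by continuously deforming an increasing path from the least choice to the greatest. We call such a set a spindle. On the line a spindle is an interval, and in the plane it is the region between two increasing paths.

Our main result shows that this conclusion can hardly be strengthened. In the plane, it is an exact characterization. In every dimension, it is exact among finite unions of boxes, and every spindle is a limit of point rationalizable sets. From dimension three on, the set need not be a lattice, even in its own order. It can consist of the entire boundary of the order interval and none of its interior. These results are in the spirit of the universality theorem of Datta (2003) for Nash equilibria of finite games. Here, however, the games must have strategic complements, and this leaves a real restriction.

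We then measure what the third-order condition rules out. Say that a player has order of interaction at most $r$ if each term of her utility that depends on her own choice involves at most $r$ opponents. The third-order condition is the case $r=1$. In the plane, this case already produces every possible set. In three dimensions, no fixed $r$ suffices: the least order that can produce a spiral cross-section with $T$ turns grows like $\sqrt T$. The same holds for the least number of players.

Section 2 sets up the model, and Section 3 states the assumptions and results. Section 4 works out two examples, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Point Rationalizability with Multidimensional Choices

### 2.1 Game with Incomplete Information

Vectors are ordered coordinatewise, and "increasing" means weakly increasing. A *box* is a product of compact intervals, some of which may be single points. We write $\mathbf 1=(1,\dots,1)$.

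**Definition 1.** A game consists of players $N=\{1,\dots,n\}$, where $n\geq 2$, and for every player $i$:

1. a box of choices $C_i\subset\mathbb R^{d_i}$;
2. a compact interval of parameters $\Theta_i$;
3. a continuous utility function $u_i:\Theta_i\times C_i\times C_{-i}\to\mathbb R$;
4. a nonempty set $M_i$ of *parameter beliefs* $f_i=(f_{ij})_{j\ne i}$, where $f_{ij}$ is a probability density on $\Theta_j$.

A *choice belief* $\beta_i=(\beta_{ij})_{j\neq i}$ consists of Borel functions $\beta_{ij}:\Theta_j\to C_j$. Expected utility is

$$U_i(\theta_i,c_i,\beta_i,f_i)=\int u_i\big(\theta_i,c_i,(\beta_{ij}(\theta_j))_{j\ne i}\big)\prod_{j\ne i}f_{ij}(\theta_j)\,d\theta_{-i}.$$

### 2.2 Point Rationalizability

We use van Sloun's version of the concept of Bernheim (1984).

**Definition 2.** Let $P_i^0(\theta_i)=C_i$. For $k\ge1$, the set $P_i^k(\theta_i)$ consists of the maximizers of $U_i(\theta_i,\cdot,\beta_i,f_i)$ on $P_i^{k-1}(\theta_i)$. Here $f_i$ ranges over $M_i$, and $\beta_i$ ranges over the choice beliefs with $\beta_{ij}(\theta_j)\in P_j^{k-1}(\theta_j)$ for all $j\neq i$ and $\theta_j$. The *point rationalizable set* is $P_i(\theta_i)=P_i^\infty(\theta_i)=\bigcap_kP_i^k(\theta_i)$.

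### 2.3 Comparing Shapes and Interactions

**Definition 3.** A set $K\subset\mathbb R^d$ is a *spindle* if it is the image of a continuous map $\Gamma:[-1,1]\times[0,1]\to\mathbb R^d$ such that $\Gamma(s,t)$ is increasing in $s$, and $\Gamma(-1,t)$ and $\Gamma(1,t)$ do not depend on $t$. These two points are the *tips* of $K$.

The tips are the least and greatest elements of $K$. A spindle can have any dimension. Indeed, by the Hahn–Mazurkiewicz theorem, every nonempty compact, connected and locally connected metrizable space is a continuous image of $[0,1]$. Hence $t$ may range over any such space.

**Definition 4.** The *height* of $x\in\mathbb R^d$ is $h(x)=x_1+\dots+x_d$. A *slice* of $K$ is a nonempty set of the form $\{x\in K:h(x)=\sigma\}$.

For $d=3$, a slice lies in a plane. If a path in this plane avoids a point $c$ of the plane, its number of *turns* around $c$ is the absolute net change of its polar angle around $c$, divided by $2\pi$. An *arc* is a homeomorphic image of $[0,1]$.

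**Definition 5.** Player $i$ has *order of interaction at most* $r$, where $r\ge1$, if $u_i$ is a finite sum of continuous functions, each of which either does not depend on $c_i$ or depends on the choices of at most $r$ opponents.

The order is always at most $n-1$. For smooth utilities, order one is the third-order condition.

## 3 Possible and Impossible Shapes under Point Rationalizability

We impose the following assumptions on every player $i$.

**Assumption 1.** The function $u_i$ is supermodular in $c_i$. For $c_i'\ge c_i$, the difference $u_i(\theta_i,c_i',c_{-i})-u_i(\theta_i,c_i,c_{-i})$ is increasing in $(\theta_i,c_{-i})$.

**Assumption 2.** The function $u_i$ is strictly concave in $c_i$. It is Lipschitz in $c_i$, uniformly in $(\theta_i,c_{-i})$.

**Assumption 3.** The set $M_i$ is convex, and compact in the $L^1$ norm.

**Assumption 4.** There are $f_i^-,f_i^+\in M_i$ such that $f_{ij}^-\le f_{ij}\le f_{ij}^+$ in first-order stochastic dominance, for all $f_i\in M_i$ and $j\ne i$.

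We call such a game *regular*. Assumption 2 is stronger than van Sloun's requirement that optimal choices be unique. Assumption 3 and the continuity of $u_i$ replace his continuity condition. His Bertrand example is regular. We do not assume the third-order condition.

**Theorem 1.** *In a regular game, $P_i^k(\theta_i)$ is a spindle for every $i$, $\theta_i$ and $1\le k\le\infty$. Its tips are increasing in $\theta_i$.*

The statement about the tips follows from the usual monotone iteration, as in Van Zandt and Vives (2007) and van Sloun (2025). In low dimensions, spindles are easy to describe. Those in $\mathbb R$ are the compact intervals, and the next lemma treats the plane.

**Lemma 1.** *A set $K\subset\mathbb R^2$ is a spindle if and only if it is the union of the line segments from $p(\sigma)$ to $q(\sigma)$, for increasing paths $p,q:[\underline\sigma,\bar\sigma]\to\mathbb R^2$ that have common end points and satisfy $h(p(\sigma))=h(q(\sigma))=\sigma$ and $p_1\le q_1$. Every such set is a sublattice of $\mathbb R^2$.*

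We say that a game *generates* $K$ if $P_1(\theta_1)=K$ for all $\theta_1$. Our main result is the following converse of Theorem 1.

**Theorem 2.** *Let $K\subset\mathbb R^d$ be a spindle.*

*(a) If $d=2$, then $K$ is generated by a regular three-player game in which every player has order of interaction one.*

*(b) If $K$ is a finite union of boxes, then $K$ is generated by a regular game.*

*(c) For every $\varepsilon>0$, some regular game with polynomial utilities generates a set within Hausdorff distance $\varepsilon$ of $K$.*

*In each case the opponents of player 1 can be given one-dimensional choices. We can also arrange either that every opponent has a dominant choice at each parameter, or that all $M_i$ are singletons and no utility depends on a parameter.*

Thus a planar set, or a finite union of boxes, is generated by a regular game if and only if it is a spindle. In every dimension, the generated sets and the spindles have the same closure in the Hausdorff metric.

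The last sentence of the theorem shows that these shapes have two separate sources. They can come entirely from the multiplicity of parameter beliefs, or entirely from strategic uncertainty. In the second case, Lemma 4 in the appendix shows that the procedure is the usual elimination of never-best replies to independent probabilistic beliefs. So the theorem also applies to rationalizability in supermodular games with complete information.

The games in (b) and (c) may have many players and a high order of interaction. The next theorem gives a restriction that holds whenever the order is bounded.

**Theorem 3.** *Consider a regular game in which player $i$ has $d_i=3$ and order of interaction at most $r$. Let $S$ be a slice of $P_i^k(\theta_i)$, where $1\le k\le\infty$, and let $c\notin S$ have the same height as $S$. Then any two points of $S$ are joined by a path in $S$ that makes at most $r^2+3$ turns around $c$.*

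If $S$ is an arc, then all paths in $S$ between its ends make the same number of turns. So a slice that is an arc with $T>3$ turns requires $n-1\ge\sqrt{T-3}$, and order of interaction at least $\sqrt{T-3}$. This holds whatever the dimensions of the opponents' choices. The square root cannot be improved.

**Theorem 4.** *For every $r\ge2$ there is a regular game with $2r+1$ players and polynomial utilities, in which player 1 has $d_1=3$ and order of interaction at most $r$, that generates a set whose slice at height zero is an arc making more than $r^2/16$ turns around the origin.*

**Corollary 1.** *(a) For every $r\ge1$, some subset of $\mathbb R^3$ is generated by a regular game in which player 1 has order of interaction at most $8r$, but by none in which she has order at most $r$.*

*(b) Some spindle in $\mathbb R^3$ is not a point rationalizable set of any regular game. Hence the error $\varepsilon$ in Theorem 2(c) cannot be removed.*

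## 4 Applications

### 4.1 Investment Model with Three Firms

Three firms each choose levels of three activities, $c_i\in[-1,1]^3$. If the rivals of firm $i$ choose $x$ and $y$, its profit is $c_i\cdot F(x,y)-\frac12\|c_i\|^2$, where

$$F(x,y)=50\big(h(x)+h(y)\big)\mathbf 1+3\big(1-16x_1y_1,\;16x_1y_1-1,\;4x_1+4y_1\big).$$

Let the sets $M_i$ satisfy Assumptions 3 and 4. All partial derivatives of $F$ are at least 2, so the game is regular. We show that **the point rationalizable set is exactly the surface of the cube $[-1,1]^3$.**

As $F$ is affine in each of $x$ and $y$, only the rivals' expected choices matter. We denote these by $x$ and $y$ as well. The optimal choice is the point of the cube nearest to $F(x,y)$.

Put $X=1-16x_1y_1$ and $Y=4x_1+4y_1$. Then $X^2+Y^2=(1+16x_1^2)(1+16y_1^2)\ge1$, and therefore

$$\max_\ell F_\ell-\min_\ell F_\ell\;\ge\;3(|X|+|Y|)\;\ge\;3.\tag{1}$$

Hence $F(x,y)$ lies outside the cube, and every interior choice is eliminated in round 1.

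Conversely, take $x=y=(\alpha/4,w,w)$ with $|\alpha|\le4$ and $|w|\le1$. Then $F=\lambda\mathbf 1+G(\alpha)$, where $G(\alpha)=3(1-\alpha^2,\alpha^2-1,2\alpha)$ and $\lambda=25\alpha+200w$. For each $\alpha$ we have $|G_\ell(\alpha)|\le45$, and $\lambda$ can take any value in $[-100,100]$. Each difference of two coordinates of $G$ is a quadratic with two roots:

| Difference | Root where the remaining coordinate is higher | Root where it is lower |
|---|---|---|
| $G_1-G_2=6(1-\alpha^2)$ | $1$ | $-1$ |
| $G_3-G_1=3(\alpha^2+2\alpha-1)$ | $-1-\sqrt2$ | $-1+\sqrt2$ |
| $G_3-G_2=3(1+2\alpha-\alpha^2)$ | $1-\sqrt2$ | $1+\sqrt2$ |

Each quadratic exceeds 2 in absolute value at its vertex and at $\pm4$. So each root lies in a subinterval of $[-4,4]$ that the quadratic maps onto $[-2,2]$. By (1), the remaining coordinate stays on the same side of the other two throughout this subinterval.

Choosing first $\alpha$ and then $\lambda$, we can therefore give any two coordinates of $F$ arbitrary values in $[-1,1]$. By (1) again, the third is then at least $2$ or at most $-2$, according to the root we use. Thus every point of the surface is optimal for some $x$ and $y$.

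Every point of the cube is the expectation of a choice belief that uses only vertices, since $\Theta_j$ can be split into pieces with any given probabilities. By induction, the whole surface survives every round.

The surface is not a lattice in its own order. The points $(0,0,-1)$ and $(0,-1,0)$ have the upper bounds $(1,0,0)$ and $(0,1,0)$, so a least upper bound would have to be the origin.

Both numbers in the example are minimal. The boundary of an interval or a square is not a spindle, so three dimensions are needed. The remark after Lemma 7 shows that two players cannot generate the surface of the cube in a regular game.

### 4.2 Production Model with Compatible Activities

A firm runs $d$ activities at levels in $[0,1]$. Let $\Delta$ be a connected simplicial complex with vertices $1,\dots,d$, whose faces are the compatible groups of activities. Consider the prediction that the firm runs an incompatible group only when some activity is at full capacity:

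$$K_\Delta=\{x\in[0,1]^d:\operatorname{supp}x\in\Delta\}\;\cup\;\{x\in[0,1]^d:\max_\ell x_\ell=1\}.$$

The intersection $E$ of these two sets is homeomorphic to $\Delta$ by radial projection. For $(a,w)\in E\times[0,1]^d$, take the piecewise linear path through $0$, $a$, $a\vee w$ and $\mathbf 1$. These paths are increasing, lie in $K_\Delta$ and depend continuously on $(a,w)$. They cover the first set. They also cover the second: if $x_\ell=1$, let $a$ be the $\ell$-th unit vector and let $w=x$.

As $E\times[0,1]^d$ is a connected compact polyhedron, $K_\Delta$ is a spindle. By Theorem 2(b), it is exactly the point rationalizable set in some regular game.

The two sets in the union are contractible subcomplexes of the cube, so $K_\Delta$ is homotopy equivalent to the suspension of $\Delta$. Hence the suspension of every finite connected complex occurs, up to homotopy, as a point rationalizable set.

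## 5 Discussion and Conclusion

In regular games with two-dimensional choices, the interval theorem has an exact counterpart, and the third-order condition excludes no shape. With three-dimensional choices, the lattice property fails, and the class of possible shapes keeps growing with the order of interaction.

Three limitations remain. First, for $d\ge3$ our characterization is exact only among finite unions of boxes. By Corollary 1, a characterization of all generated sets needs a further condition. Second, the utilities in Theorem 2(a) and (b) may have kinks, and the proof of Theorem 3 relies on concavity. We do not know whether the bound on turns holds when optimal choices are merely unique. Third, the game in Theorem 4 uses a set $M_1$ that ties together the beliefs about different opponents. We have not shown that the quadratic rate can be attained when $M_1$ is a product set.

## 6 Appendix

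We begin with a property of slices.

**Lemma 2.** *Let $\Gamma$ be as in Definition 3, and let $\sigma$ lie between the heights of the tips. Then each path $\Gamma(\cdot,t)$ contains exactly one point $z(t)$ of height $\sigma$, and $z$ is continuous. In particular, the slices of a spindle are path connected.*

*Proof.* The point exists by the intermediate value theorem. It is unique because comparable points of equal height coincide. The graph of $z$ is the image of the compact set $\{(s,t):h(\Gamma(s,t))=\sigma\}$ under $(s,t)\mapsto(t,\Gamma(s,t))$. So the graph is compact, and $z$ is continuous. ∎

### Proof of Lemma 1

A set of the stated form is swept out by the paths $(1-t)p+tq$, so it is a spindle.

Conversely, let $K$ be a planar spindle. By Lemma 2, its slice at height $\sigma$ is a segment. Call its ends $p(\sigma)$ and $q(\sigma)$, with $p_1(\sigma)\le q_1(\sigma)$. Let $\sigma<\sigma'$. Some point of $K$ of height $\sigma'$ lies above $p(\sigma)$, so $p_2(\sigma')\ge p_2(\sigma)$. Some point of $K$ of height $\sigma$ lies below $p(\sigma')$, so $p_1(\sigma)\le p_1(\sigma')$. Hence $p$ is increasing, and so is $q$ by symmetry. Both are continuous, as they are parametrized by height.

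Now let $x,y\in K$ with $x_1<y_1$ and $x_2>y_2$, and put $z=x\vee y$. There are points $x'\ge x$ and $y'\ge y$ in $K$ of height $h(z)$. Since $x_2'\ge z_2$, we have $x_1'\le z_1\le y_1'$. So $z$ lies on the segment from $x'$ to $y'$, and $z\in K$. The argument for $x\wedge y$ is symmetric. ∎

### Proof of Theorem 1

Let $Q=(Q_j)$ be correspondences from $\Theta_j$ to $C_j$ with closed graphs and nonempty values. Such correspondences have Borel selections. Let $R_i(Q)$ be the set of tuples $\nu=(\nu_j)_{j\ne i}$ such that each $\nu_j$ is a probability measure on the graph of $Q_j$, and the marginals on the sets $\Theta_j$ have densities that form an element of $M_i$. By Assumption 3, $R_i(Q)$ is nonempty and convex, and it is compact and metrizable in the weak topology.

Write $\mathbb E_\nu$ for expectation under the product of the $\nu_j$. Let $b_i(\theta_i,\nu)$ be the maximizer on $C_i$ of $\mathbb E_\nu\, u_i(\theta_i,\cdot,c_{-i})$. It is unique by Assumption 2 and continuous by the maximum theorem.

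Every pair $(\beta_i,f_i)$ in which $\beta_i$ selects from $Q$ and $f_i\in M_i$ induces an element of $R_i(Q)$. The next lemma shows that the remaining elements add no optimal choices. Its proof adapts the purification argument of Dvoretzky, Wald and Wolfowitz (1951).

**Lemma 3.** *For every $\theta_i$ and $\nu\in R_i(Q)$, there are a choice belief $\beta_i$ selecting from $Q$ and an $f_i\in M_i$ such that $b_i(\theta_i,\nu)$ maximizes $U_i(\theta_i,\cdot,\beta_i,f_i)$ on $C_i$.*

*Proof.* Put $c=b_i(\theta_i,\nu)$, and let $L$ be the Lipschitz constant in Assumption 2. For $x\in\mathbb R^{d_i}$ and $y\in C_{-i}$, define
$$\tilde u(x,y)=\max_{z\in C_i}\big[u_i(\theta_i,z,y)-L\|x-z\|\big].$$
This function is continuous, it is concave and $L$-Lipschitz in $x$, and it agrees with $u_i$ for $x\in C_i$. As $c$ is optimal, $\mathbb E_\nu\tilde u$ has a supergradient $\bar g$ at $c$ with $\bar g\cdot(x-c)\le0$ for all $x\in C_i$.

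Every supergradient of an integral of uniformly Lipschitz concave functions is the integral of a measurable selection of their supergradients (Strassen, 1965; Clarke, 1983, Theorem 2.7.2). So $\bar g=\mathbb E_\nu g$, where $g$ is bounded and Borel, and $g(y)$ is a supergradient of $\tilde u(\cdot,y)$ at $c$ for almost every $y$. The supergradient correspondence has a compact graph, and hence a Borel selection. After changing $g$ on a null set, we may therefore assume that the property holds for every $y$.

Let $f_i\in M_i$ be given by the marginals of $\nu$. Fix $j$, and let $g_j(c_j)$ be the expectation of $g$ over the other opponents. By Lyapunov's convexity theorem, the set
$$I=\Big\{\int g_j(\beta(\theta_j))f_{ij}(\theta_j)\,d\theta_j:\ \beta\text{ is a Borel selection of }Q_j\Big\}\subset\mathbb R^{d_i}$$
is convex. Represent $\nu_j$ as the law of $(\theta_j,\kappa(\theta_j,\xi))$, where $\kappa$ is Borel and $\xi$ is uniform on $[0,1]$ and independent of $\theta_j$. After a change on a null set, every $\kappa(\cdot,\xi)$ is a selection of $Q_j$.

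By Fubini's theorem, $\bar g$ is the mean of a bounded random vector with values in $I$. A convex set of finite dimension contains every such mean, so $\bar g\in I$. We can thus replace $\nu_j$ by the measure induced by a selection $\beta_{ij}$ and $f_{ij}$, without changing the expectation of $g$.

Do this for each opponent in turn. Then integrate the inequality $\tilde u(x,y)\le\tilde u(c,y)+g(y)\cdot(x-c)$ under $(\beta_i,f_i)$. As $\bar g\cdot(x-c)\le0$ on $C_i$, the choice $c$ is optimal. ∎

Write $\nu\preceq\nu'$ if $\int\varphi(c_j)\,d\nu_j\le\int\varphi(c_j)\,d\nu_j'$ for every $j\neq i$ and every continuous increasing $\varphi$ on $C_j$. Replacing one factor of the product measure at a time gives

$$\nu\preceq\nu'\ \Longrightarrow\ \mathbb E_\nu\varphi\le\mathbb E_{\nu'}\varphi\quad\text{for all continuous increasing }\varphi\text{ on }C_{-i}.\tag{2}$$

No third-order condition is needed here. Put $R_i^k=R_i(P^{k-1})$ for finite $k$, and $R_i^\infty=R_i(P^\infty)$.

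**Lemma 4.** *The function $b_i$ is increasing in $\theta_i$ and $\nu$. For $1\le k\le\infty$, the correspondence $P_i^k$ has a closed graph and nonempty values, and*
$$P_i^k(\theta_i)=b_i(\theta_i,R_i^k).$$
*Moreover, there are $\nu^-,\nu^+\in R_i^k$ with $\nu^-\preceq\nu\preceq\nu^+$ for all $\nu\in R_i^k$.*

*Proof.* Let $\theta_i\le\theta_i'$ and $\nu\preceq\nu'$. Denote the corresponding expected utilities by $V,V'$ and their maximizers by $x,x'$. By optimality, Assumption 1 and (2),
$$0\le V(x)-V(x\wedge x')\le V(x\vee x')-V(x')\le V'(x\vee x')-V'(x').$$
Uniqueness gives $x\vee x'=x'$, so $b_i$ is increasing.

For finite $k$, we prove the formula by induction. We have $b_i(\theta_i,R_i^k)\subseteq P_i^{k-1}(\theta_i)$. This is trivial for $k=1$, and otherwise follows from $R_i^k\subseteq R_i^{k-1}$. Hence maximizing on $P_i^{k-1}(\theta_i)$ in Definition 2 is the same as maximizing on $C_i$, and Lemma 3 gives the formula. The graph of $P_i^k$ is a continuous image of $\Theta_i\times R_i^k$, so it is compact.

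It follows that $P_i^\infty$ has a closed graph and nonempty values, and that $R_i^\infty=\bigcap_kR_i^k$. This gives $b_i(\theta_i,R_i^\infty)\subseteq P_i^\infty(\theta_i)$. Conversely, if $c\in P_i^\infty(\theta_i)$, the sets $\{\nu\in R_i^k:b_i(\theta_i,\nu)=c\}$ are nested, nonempty and compact. So they have a common element.

Finally, suppose that each $Q_j(\theta_j)$ has a greatest element $\bar q_j(\theta_j)$ that is increasing in $\theta_j$. For $\nu\in R_i(Q)$ and continuous increasing $\varphi$,
$$\int\varphi\,d\nu_j\le\int\varphi(\bar q_j)f_{ij}\,d\theta_j\le\int\varphi(\bar q_j)f_{ij}^+\,d\theta_j.$$
So $(\bar q_j)_{j\ne i}$ and $f_i^+$ induce a greatest element $\nu^+$ of $R_i(Q)$. Then $b_i(\theta_i,\nu^+)$ is the greatest element of $b_i(\theta_i,R_i(Q))$, and it is increasing in $\theta_i$.

By induction, the supposition holds for $Q=P^k$ for every finite $k$. It also holds for $P^\infty$: the greatest elements of the sets $P_j^k(\theta_j)$ decrease in $k$, and their limit is the greatest element of the intersection. The argument for $\nu^-$ is symmetric. ∎

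The set $R_i^k$ is a compact, metrizable and convex subset of a locally convex space, so it is connected and locally connected. By the Hahn–Mazurkiewicz theorem, there is a continuous surjection $t\mapsto\nu^t$ from $[0,1]$ onto $R_i^k$. Define

$$\nu(s,t)=\begin{cases}(1-s)\nu^t+s\nu^+&\text{if }0\le s\le1,\\ (1+s)\nu^t-s\nu^-&\text{if }-1\le s\le0.\end{cases}\tag{3}$$

This is increasing in $s$. By Lemma 4, $\Gamma(s,t)=b_i(\theta_i,\nu(s,t))$ satisfies Definition 3 and has image $P_i^k(\theta_i)$. The tips $b_i(\theta_i,\nu^\pm)$ are increasing in $\theta_i$. ∎

### Proof of Theorem 2

A function is *multi-affine* if it is affine in each coordinate separately. We measure Hausdorff distance in the maximum norm. Two more lemmas are needed.

**Lemma 5.** *Let $C$ be a box. Let $v(x,y)$ be continuous on $C\times[0,1]^m$ and multi-affine in $y$, and let it satisfy Assumptions 1 and 2 with $x$ as the own choice. Let $b(y)$ maximize $v(\cdot,y)$. If $Z\subseteq[0,1]^m$ is compact and convex and contains $0$ and $\mathbf 1$, then $b(Z)$ is generated by a regular game with $u_1=v$ and $m$ opponents who have dominant choices in $[0,1]$.*

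*If $Z=[0,1]^m$ and $m\ge2$, we can instead let all $M_i$ be singletons and all utilities be independent of the parameters.*

*Proof.* Give each opponent $j$ the parameter set $[-1,2]$ and the utility $-(c_j-\theta_j)^2$. Let $f^a$ be the density that equals $1-a$ on $[-1,0]$, equals $a$ on $[1,2]$, and vanishes in between. Put $M_1=\{(f^{y_j})_j:y\in Z\}$, and let the other sets $M_j$ be singletons. The game is regular.

After round 1, opponent $j$ chooses $0$ if $\theta_j\le0$ and $1$ if $\theta_j\ge1$. From then on, the parameter belief indexed by $y$ gives player 1 the expected utility $v(\cdot,y)$. By Lemma 4, $P_1^k(\theta_1)=b(Z)$ for $k\ge2$.

For the second claim, give opponent $j$ the utility $-(c_j-c_{j'})^2$, where $j'\notin\{1,j\}$. All choices of all opponents then survive every round. Player 1's expected utility is $v(\cdot,y)$, where $y$ is the vector of expected choices, and $y$ can be any point of $[0,1]^m$. ∎

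**Lemma 6.** *For every spindle $K\subset\mathbb R^d$ and $\varepsilon>0$, there are $m\ge2$ and an increasing multi-affine map $F:[0,1]^m\to\mathbb R^d$ whose image is within Hausdorff distance $\varepsilon$ of $K$.*

*Proof.* We first make $\Gamma$ increasing in both variables. Extend it to all $s\in\mathbb R$ by keeping it at the tips when $|s|\ge1$. Choose $L$ such that $\|\Gamma(s,t)-\Gamma(s,t')\|_\infty\le\varepsilon/2$ whenever $|t-t'|\le2/L$. On $[-1-L,1]\times[0,1]$, define the coordinatewise maximum
$$\Phi(s,t)=\max_{0\le t'\le t}\Gamma(s+Lt',t').$$
This function is continuous and increasing in both variables. We claim that

$$\Gamma(s+Lt,t)\le\Phi(s,t)\le\Gamma(s+Lt,t)+\tfrac\varepsilon2\mathbf 1.\tag{4}$$

For the first inequality, take $t'=t$. For the second, there are two cases. If $t-2/L\le t'\le t$, then
$$\Gamma(s+Lt',t')\le\Gamma(s+Lt,t')\le\Gamma(s+Lt,t)+\tfrac\varepsilon2\mathbf 1.$$
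If $t'<t-2/L$, then $s+Lt'\le-1$ or $s+Lt\ge1$. So $\Gamma(s+Lt',t')$ is the lower tip or $\Gamma(s+Lt,t)$ is the upper tip. This proves (4).

The left side of (4) ranges over exactly $K$. Hence the image of $\Phi$ is within $\varepsilon/2$ of $K$.

Rescale the domain of $\Phi$ to $[0,1]^2$. We now use Bernstein's proof of the Weierstrass theorem. For $y\in[0,1]^{2a}$, take independent Bernoulli variables with means $y_1,\dots,y_{2a}$. Let $X$ be the average of the first $a$ variables and $Y$ the average of the others. Put $F(y)=\mathbb E\,\Phi(X,Y)$. Then $F$ is multi-affine and increasing.

The variances of $X$ and $Y$ are at most $1/(4a)$. By Chebyshev's inequality and uniform continuity, $\|F(y)-\Phi(\mathbb EX,\mathbb EY)\|_\infty\le\varepsilon/2$ for all $y$ when $a$ is large. As $(\mathbb EX,\mathbb EY)$ ranges over $[0,1]^2$, the lemma follows. ∎

In all three parts of the theorem, we apply Lemma 5 with $Z=[0,1]^m$. For a continuous increasing surjection $\rho:\mathbb R\to\mathbb R$, define
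$$\varphi_\rho(x)=\int_0^x\min\rho^{-1}(\xi)\,d\xi .$$
This function is strictly convex and locally Lipschitz, and its subdifferential at $x$ is the interval $\rho^{-1}(x)$. Hence $x\mapsto wx-\varphi_\rho(x)$ is maximized at $\rho(w)$.

**Part (c).** Take $F$ from Lemma 6, a box $C$ that contains its image, and $v(x,y)=x\cdot F(y)-\frac12\|x\|^2$. Then $b=F$.

**Part (b).** The idea is to let kinks in the cost function round off the approximation error. A *cell* is a product of sets $\{a\}$ or $[a,a+1]$ with integer $a$. There are increasing homeomorphisms $\tau_1,\dots,\tau_d$ of $\mathbb R$ whose product $\tau$ maps a finite union of cells $K_0$ onto $K$. The set $K_0$ is again a spindle.

Let $F_0$ be given by Lemma 6 for $K_0$ and $\varepsilon=1/8$. Add $d$ variables $y'\in[0,1]^d$, and put
$$F(y,y')=F_0(y)+\tfrac14y'-\tfrac18\mathbf 1.$$
This map is increasing and multi-affine. Its image $W$ satisfies
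$$K_0\subseteq W\subseteq K_0+[-\tfrac14,\tfrac14]^d.$$

Let $\rho$ equal $a$ on $[a-\frac14,a+\frac14]$ for every integer $a$, and let it be affine in between. Applied to every coordinate, $\rho$ maps each cell onto itself. It also maps the $\frac14$-neighborhood of each cell into that cell. So it maps $W$ onto $K_0$.

On a box $C\supseteq K$, take
$$v(x,y,y')=x\cdot F(y,y')-\sum_\ell\varphi_{\tau_\ell\circ\rho}(x_\ell).$$
This function is separable in $x$ and satisfies the conditions of Lemma 5. Its maximizer has coordinates $\tau_\ell(\rho(F_\ell))$, so the image of $b$ is $\tau(K_0)=K$.

**Part (a).** Take $p$ and $q$ from Lemma 1. After a translation, the lower tip is $0$ and the upper tip $\bar x$ has height $\bar\sigma$. Extend both paths to $\mathbb R$, by $\frac\sigma2\mathbf 1$ for $\sigma<0$ and by $\bar x+\frac{\sigma-\bar\sigma}2\mathbf 1$ for $\sigma>\bar\sigma$. Let $C=[0,\bar x]$. For $y\in[0,1]^2$, put $w=\bar\sigma(2y_1+y_2-1)$ and
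$$v(x,y)=\sum_{\ell=1}^2\big[wx_\ell-(1-y_2)\varphi_{p_\ell}(x_\ell)-y_2\,\varphi_{q_\ell}(x_\ell)\big].$$

This function is separable and strictly concave in $x$. It is affine in $y$, so the order of interaction is one. The coefficient of $y_1$ is $2\bar\sigma h(x)$, which is increasing. The coefficient of $y_2$ is $\sum_\ell[\bar\sigma x_\ell+\varphi_{p_\ell}(x_\ell)-\varphi_{q_\ell}(x_\ell)]$. This is increasing on $C$, where the slopes of $\varphi_{p_\ell}$ and $\varphi_{q_\ell}$ lie in $[0,\bar\sigma]$. So Lemma 5 applies, and it remains to show that $b([0,1]^2)=K$.

The maximizer $z$ of $v(\cdot,y)$ on all of $\mathbb R^2$ is characterized by

$$w\in(1-y_2)\,p_\ell^{-1}(z_\ell)+y_2\,q_\ell^{-1}(z_\ell),\qquad\ell=1,2.\tag{5}$$

If $w\le0$ or $w\ge\bar\sigma$, then $z=p(w)=q(w)$, and by separability $b(y)$ is the corresponding tip. Otherwise $z\in C$, because $z$ is increasing in $w$ for fixed $y_2$. So $b(y)=z$. Put $\sigma=h(z)$.

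Suppose that $z_1<p_1(\sigma)$. Then $z_1<q_1(\sigma)$ as well, so (5) for $\ell=1$ gives $w<\sigma$. But also $z_2>p_2(\sigma)\ge q_2(\sigma)$, so (5) for $\ell=2$ gives $w>\sigma$. This is a contradiction. The case $z_1>q_1(\sigma)$ is symmetric. Hence $b(y)\in K$.

Finally, the paths $b(\cdot,y_2)$ form a continuous family of increasing paths from $0$ to $\bar x$. The paths for $y_2=0$ and $y_2=1$ trace out $p$ and $q$. By Lemma 2, the image of $b$ contains the segment from $p(\sigma)$ to $q(\sigma)$ for every $\sigma\in[0,\bar\sigma]$. So the image is $K$. ∎

### Proof of Theorem 3

Optimal choices need not depend polynomially on beliefs. The next lemma gives a vector that does, and that always forms an acute angle with the direction of the optimal choice.

**Lemma 7.** *In a regular game, let player $i$ have order of interaction at most $r$. Let $c$ be an interior point of $C_i$ outside $P_i^k(\theta_i)$. Then there is a continuous increasing map $g:C_{-i}\to\mathbb R^{d_i}$, which is a sum of continuous functions of at most $r$ opponents each, such that*
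$$(\mathbb E_\nu g)\cdot\big(b_i(\theta_i,\nu)-c\big)>0\quad\text{for all }\nu\in R_i^k.$$

*Proof.* Let $V_\nu$ be expected utility under $\nu$, and let $x_\nu$ be the midpoint of $c$ and $b_i(\theta_i,\nu)$. By Lemma 4, $c$ is optimal for no $\nu\in R_i^k$. By concavity and compactness, there is therefore a $\kappa>0$ with $V_\nu(x_\nu)-V_\nu(c)\ge\kappa$ for all $\nu\in R_i^k$. The points $c$ and $x_\nu$ lie in $(c+C_i)/2$, a compact convex subset of the interior of $C_i$.

Let $u^\eta(x,y)$ be the average of $u_i(\theta_i,\cdot,y)$ over $x+[-\eta,\eta]^{d_i}$. For small $\eta$, this is defined on a neighborhood of $(c+C_i)/2$, and differs from $u_i$ by less than $\kappa/2$ there. It is concave and continuously differentiable in $x$. Put $g(y)=\nabla_xu^\eta(c,y)$. Then
$$(\mathbb E_\nu g)\cdot(x_\nu-c)\ge\mathbb E_\nu\big[u^\eta(x_\nu,y)-u^\eta(c,y)\big]>0.$$

Let $e_\ell$ be the $\ell$-th unit vector. The coordinate $g_\ell(y)$ is the average of
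$$\frac{u_i(\theta_i,x+2\eta e_\ell,y)-u_i(\theta_i,x,y)}{2\eta}$$
over the points $x$ of $c+[-\eta,\eta]^{d_i}$ with $x_\ell=c_\ell-\eta$. Hence $g$ is continuous, it is increasing by Assumption 1, and it inherits the decomposition in Definition 5. ∎

*Remark.* If $r=1$, the vectors $\mathbb E_\nu g$ form a compact convex set that avoids $0$. Some vector $a$ then has a positive inner product with all of them. By the lemma, the ray from $c$ in direction $-a$ does not meet $P_i^k(\theta_i)$. So the surface of a cube cannot occur with order one, and in particular not with two players.

We now prove the theorem. We use the following fact twice. If two paths in the punctured plane never point in opposite directions at the same time, then their numbers of turns differ by less than one. This holds because the angle between them stays in $(-\pi,\pi)$.

*Step 1: a path between the two points.* Suppose first that some coordinate of $c$ does not lie strictly between the corresponding coordinates of the tips. Then $S$ lies in a closed half-plane with $c$ on its boundary. Every path in $S$ makes at most half a turn, and $S$ is path connected by Lemma 2. So we may assume that $c$ lies strictly between the tips in every coordinate. In particular, $c$ is interior to $C_i$.

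Let the two given points be $b_i(\theta_i,\nu^0)$ and $b_i(\theta_i,\nu^1)$, with $\nu^0,\nu^1\in R_i^k$. Put $\nu^t=(1-t)\nu^0+t\nu^1$, and define $\nu(s,t)$ by (3). With $g$ from Lemma 7, let
$$A^0(s,t)=b_i(\theta_i,\nu(s,t))-c,\qquad B^0(s,t)=\mathbb E_{\nu(s,t)}\,g .$$
Both maps are continuous, increasing in $s$, and independent of $t$ at $s=\pm1$. Moreover, $A^0\cdot B^0>0$.

Let $z(t)$ be the point of height zero on the path $A^0(\cdot,t)$. By Lemma 2, $c+z(t)$ is a path in $S$ between the two given points. We bound the number of turns of $z$ around the origin.

Put $w=(1-|s|)t$. Then
$$\nu(s,t)=(1-|s|-w)\nu^0+w\nu^1+|s|\nu^\pm .$$
On each of the regions $s\ge0$ and $s\le0$, this is affine in $(s,w)$. Each term of $g$ involves at most $r$ opponents, so on each region $B^0$ is a polynomial of degree at most $r$ in $(s,w)$.

*Step 2: a perturbation.* Extend $A^0$ and $B^0$ to all $s\in\mathbb R$ by keeping them constant for $s\geq 1$ and for $s\le-1$. Put
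$$A=A^0+\delta s\mathbf 1,\qquad B=B^0+\delta s\mathbf 1+\omega .$$
Take $\delta>0$ and $\omega\in\mathbb R^3$ so small that $A\cdot B>0$ for $|s|\le1$. As $z$ is continuous, nonzero and of height zero, we can also ensure that every $z(t)$ has a coordinate above $\delta$ and a coordinate below $-\delta$.

By Sard's theorem, we can choose $\omega$ such that $0$ is a regular value of both polynomial maps $(s,w)\mapsto(B_1,B_2)$. We can also require that $B_1\ne B_2$ at $s=\pm1$, and hence for all $|s|\ge1$. We claim that

$$\text{for every }(s,t)\in\mathbb R\times[0,1]\text{ there is an }\ell\text{ with }A_\ell(s,t)B_\ell(s,t)>0.\tag{6}$$

For $|s|\le1$, this follows from $A\cdot B>0$. At $s=1$, all coordinates of $A$ are positive, so some coordinate of $B$ is positive. These signs persist for $s>1$. The case $s<-1$ is symmetric.

*Step 3: crossing times.* Every coordinate of $A$ and $B$ is continuous, strictly increasing in $s$, and unbounded in both directions. Let $\alpha_\ell(t)$ and $\gamma_\ell(t)$ be the unique zeros of $A_\ell(\cdot,t)$ and $B_\ell(\cdot,t)$. They are continuous in $t$. Let $\Pi$ be the orthogonal projection onto the plane $\{h=0\}$.

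Suppose that $(1-\lambda)\Pi\alpha(t)+\lambda\Pi\gamma(t)=0$ for some $\lambda\in[0,1]$. Then $(1-\lambda)\alpha(t)+\lambda\gamma(t)=s\mathbf 1$ for some $s$. This $s$ lies weakly between $\alpha_\ell(t)$ and $\gamma_\ell(t)$ for every $\ell$. So $A_\ell(s,t)B_\ell(s,t)\le0$ for every $\ell$, contradicting (6). Hence $\Pi\alpha$ and $\Pi\gamma$ never vanish and are never opposite.

Next, write $z(t)=A^0(s,t)$ with $|s|\le1$. Choose $\ell$ and $\ell'$ with $z_\ell(t)>\delta$ and $z_{\ell'}(t)<-\delta$. Then $A_\ell(s,t)>0>A_{\ell'}(s,t)$, so $\alpha_\ell(t)<s<\alpha_{\ell'}(t)$. The linear function $x\mapsto x_\ell-x_{\ell'}$ is thus positive at both $z(t)$ and $-\Pi\alpha(t)$. So $z$ and $-\Pi\alpha$ are never opposite.

It follows that the numbers of turns of $z$ and $\Pi\gamma$ differ by less than two.

*Step 4: counting.* Suppose that $\gamma_1(t)=\gamma_2(t)=s$. Then $|s|<1$, and $(s,(1-|s|)t)$ is a zero of one of the two polynomial maps in Step 2. Different values of $t$ give different zeros.

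By Bézout's theorem, two polynomials of degree at most $r$ in two variables have at most $r^2$ nondegenerate common zeros. So $\Pi\gamma$ meets the line $x_1=x_2$ for at most $2r^2$ values of $t$. On each of the at most $2r^2+1$ remaining intervals, it stays in an open half-plane and makes at most half a turn. Hence $\Pi\gamma$ makes at most $r^2+\frac12$ turns, and $z$ makes fewer than $r^2+3$. ∎

### Proof of Theorem 4

Let $m=\lfloor r/2\rfloor+1$ and $D=m^2-1$. Since $r\ge2$, we have $m\le r$, $2m-2\le r$ and $D>r^2/4$. Identify the plane $\{h=0\}$ isometrically with $\mathbb C$, and let
$$\zeta(t)=(1+\mathrm i\lambda t)^D,\qquad0\le t\le1,$$
where $\lambda>0$. The modulus of $\zeta$ is strictly increasing, so its image is an arc that avoids $0$. It makes $D\arctan(\lambda)/(2\pi)$ turns. This tends to $D/4$ as $\lambda\to\infty$, so we can fix $\lambda$ such that it exceeds $r^2/16$.

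We lower the degree by splitting the exponents, as in the evaluation scheme of Paterson and Stockmeyer (1973). Write
$$\zeta(t)=\sum_{j,l=0}^{m-1}a_{jl}\,t^{j+ml},\qquad G(w,t)=\sum_{j,l=0}^{m-1}a_{jl}\,t^jw^l .$$
Then $G$ has degree at most $2m-2\le r$, and $G(t^m,t)=\zeta(t)$.

Let $w(s,t)=4rs+2rt-2r$. Player 1 has $2r$ opponents, with choices $y_1,\dots,y_r$ and $y_1',\dots,y_r'$ in $[0,1]$. Expand $G(w(s,t),t)$, and replace every monomial $s^jt^l$ by $y_1\cdots y_j\,y_1'\cdots y_l'$. This gives a multi-affine map $\hat G(y,y')$ with values of height zero. Each of its monomials involves at most $r$ opponents. Define
$$\psi(y,y')=4\sum_{j=1}^ry_j+2\sum_{j=1}^ry_j'-2r-y_1'\cdots y_m',\qquad F=L\psi\mathbf 1+\hat G .$$
All partial derivatives of $\psi$ are at least 1 on $[0,1]^{2r}$. Hence $F$ is increasing when $L$ is large.

Apply Lemma 5 to $v=x\cdot F-\frac12\|x\|^2$, on a box that contains the image of $F$, with
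$$Z=\{(s\mathbf 1,t\mathbf 1):s,t\in[0,1]\}.$$
The resulting game is regular, has polynomial utilities, and generates $F(Z)$. Player 1 has order of interaction at most $r$.

On $Z$, we have
$$F=L\big(w(s,t)-t^m\big)\mathbf 1+G(w(s,t),t).$$
This has height zero exactly when $w(s,t)=t^m$, and then it equals $\zeta(t)$. For every $t$ there is such an $s$, since $w(0,t)\le0$ and $w(1,t)\ge1$. So the slice at height zero is exactly the arc $\zeta([0,1])$. ∎

### Proof of Corollary 1

For (a), apply Theorem 4 with $8r$ in place of $r$. The resulting slice is an arc with more than $4r^2\ge r^2+3$ turns. Theorem 3 rules out order at most $r$.

For (b), identify $\{h=0\}$ with $\mathbb C$ as before. Let $\zeta(t)=te^{\mathrm i/t}$ for $0<t\le1$, and $\zeta(0)=0$. The three coordinates of $\zeta(t)$ are at most 1 in absolute value. So
$$\Gamma(s,t)=(1-|s|)\zeta(t)+s\mathbf 1$$
is increasing in $s$ and defines a spindle. Its slice at height zero is the arc $S=\zeta([0,1])$.

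Suppose that this spindle is a point rationalizable set of a regular game with $n$ players. Choose $t_0>0$ such that $\zeta$ makes more than $(n-1)^2+3$ turns around $0$ on $[t_0,1]$. The same is true around every point close enough to $0$. As $S$ has empty interior, we can choose such a point $c\notin S$. Since $S$ is an arc, every path in $S$ from $\zeta(t_0)$ to $\zeta(1)$ makes that many turns around $c$. This contradicts Theorem 3 with $r=n-1$. ∎

## References

Bernheim, B. D. (1984). Rationalizable strategic behavior. *Econometrica, 52*, 1007–1028.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley.

Cohen, S., & Li, S. (2026). *Cursed rationalizability*. arXiv:2609.28392.

Datta, R. S. (2003). Universality of Nash equilibria. *Mathematics of Operations Research, 28*, 424–432.

Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics, 22*, 1–21.

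Echenique, F. (2003). The equilibrium set of two-player games with complementarities is a sublattice. *Economic Theory, 22*, 903–905.

Milgrom, P., & Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica, 58*, 1255–1277.

Moulin, H. (1984). Dominance solvability and Cournot stability. *Mathematical Social Sciences, 7*, 83–102.

Paterson, M. S., & Stockmeyer, L. J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing, 2*, 60–66.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics, 36*, 423–439.

Thoma, V., Shen, Z., & He, N. (2026). *On the connectedness of sublevel sets in invex optimization*. arXiv:2604.12045.

Topkis, D. M. (1979). Equilibrium points in nonzero-sum n-person submodular games. *SIAM Journal on Control and Optimization, 17*, 773–787.

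van Sloun, J. (2025). *Rationalizability and monotonocity in games with incomplete information*. arXiv:2501.15548.

Van Zandt, T., & Vives, X. (2007). Monotone equilibria in Bayesian games of strategic complementarities. *Journal of Economic Theory, 134*, 339–360.

Vives, X. (1990). Nash equilibrium with strategic complementarities. *Journal of Mathematical Economics, 19*, 305–321.

Weinstein, J., & Yildiz, M. (2011). Sensitivity of equilibrium behavior to higher-order beliefs in nice games. *Games and Economic Behavior, 72*, 288–300.

Zhou, L. (1994). The set of Nash equilibria of a supermodular game is a complete lattice. *Games and Economic Behavior, 7*, 295–300.
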